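# Sharp approximation error of conditional probability tensor decompositions for binary responses with weak Gaussian interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional probability tensor decomposition describes many categorical responses by a mixture of $R$ regressions, within each of which the responses are independent. We find how much dependence such a mixture can capture when there are $M$ binary responses and $p$ independent symmetric binary predictors. The true model is a multinomial logistic regression with Gaussian random interactions of bounded order and total strength $\theta$, where $1\ll\theta\ll\sqrt M$. Interactions of order $k\ge3$ are absorbed when $\log R$ is of order $\theta^{2/k}M^{1-1/k}$, and we obtain the limit of the normalized Kullback–Leibler error throughout this window. For arbitrary component regressions, the limit is governed by the ground state energy of the spherical $k$-spin glass. For logistic components with constant weights, the model of Molstad and Zhang (2022), the same constant applies when $p\ll\theta^2$, but it falls to $(1-1/k)^{(k-1)/2}$ when $p\gg\theta^2$. Predictor-dependent weights postpone this fall until $p$ is of order $\log R$. Between the two thresholds, constant weights need about $R^{1.83}$ classes to capture the three-way interactions that $R$ predictor-weighted classes capture.

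## 1 Introduction

This article concerns the regression of binary responses $Y=(Y_1,\dots,Y_M)\in\{-1,1\}^M$ on a predictor $X\in\mathbb R^p$. The target is the conditional probability tensor $P(x)$, with entries $P(y\mid x)=\Pr(Y=y\mid X=x)$. Molstad and Zhang (2022) model it by
$$Q(y\mid x)=\sum_{r=1}^R\delta_r\prod_{m=1}^MQ_{mr}(y_m\mid x),\tag{1}$$
where each $Q_{mr}$ is a logistic regression and the weights $\delta_r$ do not depend on $x$. The choice $R=1$ treats the responses separately. Larger $R$ is meant to lead toward the *vectorized* model, a single multinomial regression on all $2^M$ cells.

Two questions lie behind this proposal. How much of the dependence in a vectorized model does a given $R$ capture? And what is lost through the two restrictions that make (1) practical, namely constant weights and linear logits? We answer both to first order for vectorized models with weak Gaussian interactions of bounded order, at the ranks where orders three and higher are absorbed.

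Earlier work has mostly addressed exact representation. Dunson and Xing (2009) showed that every probability tensor is a finite mixture of products, and Molstad and Zhang (2022) bound the rank of a single binary tensor by $2^{M-1}$. Johndrow et al. (2017) obtain smaller bounds from sparsity of the log-linear parameters. When every pair of responses interacts, their bounds return to $2^{M-1}$, however weak the interactions are.

Approximation by mixtures of products has also been studied. Wyner (1975) found the exponent of $R$ for many independent repetitions of a fixed pair, and our random selection of classes comes from that theory (see also Cuff, 2013). Austin (2020), Eldan (2020) and Jain et al. (2019) decompose general distributions into pieces that are nearly products in transportation distance or in covariance. These notions are too coarse here, since one product measure is already close to our models in normalized transportation distance. None of these results treats the restrictions on the predictor in (1).

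Our proofs draw on the spherical spin glass (Crisanti and Sommers, 1992; Auffinger et al., 2013; Chen and Sen, 2017). One construction is a smoothed version of Subag's (2017) second moment count of critical points. We pass from moments to log-likelihoods by reverse hypercontractivity, following an idea of Liu et al. (2020). One lower bound examines many correlated instances at once, as in the overlap gap method (Gamarnik and Jagannath, 2021; Huang and Sellke, 2022). That method restricts the algorithm, whereas our regression coefficients may be arbitrary functions of the true model.

We make three contributions, all under assumptions A1–A3 of Section 4. First, we find the limiting error of the best decomposition with arbitrary component functions. Second, we find it for model (1), where a different constant appears once the predictor is high-dimensional. Third, we identify the range of $p$ in which predictor-dependent weights help, and we compute their benefit. To our knowledge, these are the first sharp approximation results for model (1) with a growing number of responses. Proofs are in the Supplementary Material, which follows the Discussion.

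## 2 Model

### 2.1 Vectorized model with random interactions

Fix a maximal order $d\ge3$ and numbers $w_1,\dots,w_d\ge0$ with $\sum_jw_j^2=1$. For each $A\subset[M]$ with $1\le|A|\le d$, let $\gamma_A\sim N(0,I_p)$, independently. For $u\in\mathbb R^M$ write $\hat u=u/\sqrt M$ and
$$H_{j,x}(u)=\sqrt{j!}\sum_{|A|=j}(\gamma_A^\top x)\prod_{m\in A}u_m .$$
The true conditional probability tensor is
$$P(y\mid x)\propto\exp\Big\{\theta\sum_{j=1}^dw_jH_{j,x}(\hat y)\Big\}.\tag{2}$$
This is a vectorized multinomial logistic regression with interactions up to order $d$. For $|x|=1$, each $H_{j,x}(\hat y)$ has variance $1-O(1/M)$. In our regime, the Kullback–Leibler divergence of $P(x)$ from the uniform distribution $U$ is asymptotic to $\theta^2/2$, and order $j$ accounts for a fraction $w_j^2$ of it.

### 2.2 Finite mixture approximations

For $\eta\in\mathbb R^M$ define the product distribution
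$$Q_\eta=\ell_\eta U,\qquad \ell_\eta(y)=\prod_{m=1}^M(1+y_m\tanh\eta_m)=\frac{e^{\eta\cdot y}}{\prod_m\cosh\eta_m}.$$
We compare four families of mixtures $Q(x)=\sum_{r=1}^R\delta_r(x)Q_{\eta_r(x)}$.

| Family | Weights $\delta_r(\cdot)$ | Logits $\eta_r(\cdot)$ |
|---|---|---|
| $\mathcal A_R$ | arbitrary | arbitrary |
| $\mathcal F_R$ | constant | arbitrary |
| $\mathcal G_R$ | softmax of affine functions | affine |
| $\mathcal L_R$ | constant | affine |

Up to closure, $\mathcal F_R$ consists of the tensor functions with functional rank at most $R$ in the sense of Molstad and Zhang (2022). The family $\mathcal L_R$ is their model (1) with intercepts, and $\mathcal G_R$ is its mixture of experts extension (Jacobs et al., 1991). The approximation error of a family $\mathcal C$ is
$$\mathrm{Err}(\mathcal C)=\inf_{Q\in\mathcal C}\mathrm E_X\,\mathrm{KL}\{P(X)\,\|\,Q(X)\}.$$
It is a function of the $\gamma_A$. It bounds from below the excess test log-loss of every estimator with values in $\mathcal C$, at every sample size.

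## 3 Construction of the latent classes

A class with small logits $\eta=\rho\sqrt M\sigma$, $|\sigma|=1$, has divergence about $M\rho^2/2$ from $U$. Roughly $\exp(M\rho^2/2)$ such classes are therefore needed to cover the table. The class moves the mean of $H_k(\hat Y)$ by about $\rho^kH_k(\sigma)$, while (2) moves it by $\theta w_k$. We thus want directions $\sigma$ with large $H_k(\sigma)$, spread evenly enough that their mixture creates no other interactions of comparable size.

It is convenient to generate the $\gamma_A$ from arrays $\mathbf G_j\in\mathbb R^{p\times M^j}$ with independent standard normal entries. Put
$$G_{j,x}=\sum_ix_i\mathbf G_{j,i},\qquad H^+_{j,x}(u)=\langle G_{j,x},u^{\otimes j}\rangle .$$
Then $H_{j,x}$ is obtained from $H^+_{j,x}$ by deleting the terms with a repeated index. Fix a unit vector $x$ and suppress it. The tensors $G=(G_1,\dots,G_d)$ are then standard normal, and $\mathrm E H_j^+(u)H_j^+(u')=(u\cdot u')^j$. For a unit vector $\sigma$ define
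$$g_{j,\sigma}=j^{-1/2}A_{j,\sigma}\nabla H_j^+(\sigma),\qquad A_{j,\sigma}=I-(1-j^{-1/2})\sigma\sigma^\top .$$
This normalized gradient has law $N(0,I_M)$ and satisfies $\sigma\cdot g_{j,\sigma}=H_j^+(\sigma)$.

Two constants govern what follows. For $k\ge3$, let
$$E_k^2=\min_{z>0}\Big(1+\frac kz\Big)\log(1+z),\qquad F_k=\Big(1-\frac1k\Big)^{(k-1)/2}.\tag{3}$$
It is known that
$$M^{-1/2}\,\mathrm E\max_{|\sigma|=1}H_k^+(\sigma)\to E_k\tag{4}$$
(Auffinger et al., 2013; Chen and Sen, 2017; Subag, 2017). The limit is usually written as $(z+k)/\sqrt{k(1+z)}$, where $z>0$ is the unique root of $(1+z)z^{-2}\log(1+z)-z^{-1}=1/k$. This is the stationarity equation of (3), and the two values agree.

Each construction below is a finite measure $\pi_G$ on logit vectors. Given $\rho>0$ and $b\ge0$, it aims to produce the interaction strengths
$$\lambda_j=\theta w_j\ \ (j<k),\qquad\lambda_k=b\rho^k\sqrt M,\qquad\lambda_j=0\ \ (j>k).\tag{5}$$

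### 3.1 Classes near critical points

Suppose $b<E_k$. Fix $b_1\in(b,E_k)$ and put $\nu=(b/b_1)^2$. With $\varphi_v$ the $N(0,vI_M)$ density, let
$$V_\sigma=\frac{\varphi_{1-\nu}(b_1\sqrt M\sigma-\sqrt\nu\,g_{k,\sigma})}{\varphi_1(b_1\sqrt M\sigma)}\prod_{j<k}\exp\Big\{\frac{\lambda_j}{\rho^j}H_j^+(\sigma)-\frac{\lambda_j^2}{2\rho^{2j}}\Big\}.$$
This weight has mean one. It favors points where $H_k^+$ is large and its tangential gradient is small. Let $d\sigma$ be uniform probability on the sphere. In **Construction I**, $\pi_G$ is the image under $\sigma\mapsto\eta=\rho\sqrt M\sigma$ of the measure
$$V_\sigma\prod_m\cosh(\eta_m)\,d\sigma\Big/\int e^{M\rho\sigma_1}\,d\sigma .$$

### 3.2 Classes from one gradient step

Suppose $b\le F_k$. Put $\alpha=\rho\sqrt{1-1/k}$ and $\beta_j=\lambda_j/(\sqrt{jM}\,\alpha^{j-1})$, so that $\beta_k\le\rho/\sqrt k$. In **Construction II**, $\pi_G$ is the law of
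$$\eta=\alpha\sqrt M\sigma+\sum_{j\le k}\beta_jg_{j,\sigma},\qquad\sigma\text{ uniform on }\{\pm M^{-1/2}\}^M.\tag{6}$$
The law of $\sigma$ does not involve $x$, and each $g_{j,\sigma}$ is linear in $x$. Hence (6) produces a model of the form (1).

## 4 Analysis of the approximation error

All limits are taken as $M\to\infty$, with $\theta$, $p$ and $R$ depending on $M$.

**A1. (Design)** $X$ is uniform on $\{\pm p^{-1/2}\}^p$.

**A2. (Interaction strength)** Model (2) holds with $d$ and $w$ fixed, $\theta\to\infty$ and $\theta=o(\sqrt M)$.

**A3. (Number of classes)** For some fixed $k\in\{3,\dots,d\}$ and $s>0$,
$$\log R\sim\tfrac12(s\theta)^{2/k}M^{1-1/k}.$$

Define
$$\Delta(b)=(w_k-sb)_+^2+\sum_{j>k}w_j^2 .$$

**Theorem 1.** *Under A1–A3, with no condition on $p$, both $2\,\mathrm{Err}(\mathcal F_R)/\theta^2$ and $2\,\mathrm{Err}(\mathcal A_R)/\theta^2$ converge in $L^1$ to $\Delta(E_k)$.*

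In this window, orders below $k$ are fully captured and orders above $k$ are missed entirely. Order $k$ is captured in part, and is exhausted at $s=w_k/E_k$. Since the error is monotone in $R$, it follows a staircase on which the orders $3,\dots,d$ are absorbed one at a time. In particular, a number of classes polynomial in $M$ leaves an error of at least $\{\sum_{j\ge3}w_j^2-o_P(1)\}\theta^2/2$. On the other hand, $\exp\{o(M)\}$ classes reduce the error to $o_P(\theta^2)$, which is far fewer than $2^{M-1}$.

When the logits are unrestricted, constant weights cost nothing to first order. With affine logits the answer depends on $p$.

**Theorem 2.** *Under A1–A3, the following limits hold in $L^1$:*
$$\frac{2\,\mathrm{Err}(\mathcal L_R)}{\theta^2}\to\begin{cases}\Delta(E_k)&\text{if }p=o(\theta^2),\\ \Delta(F_k)&\text{if }\theta^2=o(p),\end{cases}\qquad\frac{2\,\mathrm{Err}(\mathcal G_R)}{\theta^2}\to\begin{cases}\Delta(E_k)&\text{if }p=o(\log R),\\ \Delta(F_k)&\text{if }\log R=o(p).\end{cases}$$
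*Each limit for $\mathcal G_R$ also holds if its weights may be arbitrary functions of $x$.*

Thus, once $p\gg\theta^2$, no choice of coefficients in (1) improves to first order on the single gradient step (6). Because $\theta^2=o(\log R)$, there are three regimes, with the following constants.

| Family | $p\ll\theta^2$ | $\theta^2\ll p\ll\log R$ | $p\gg\log R$ |
|---|---|---|---|
| $\mathcal A_R$, $\mathcal F_R$ | $E_k$ | $E_k$ | $E_k$ |
| $\mathcal G_R$ | $E_k$ | $E_k$ | $F_k$ |
| $\mathcal L_R$ | $E_k$ | $F_k$ | $F_k$ |

Monotonicity in $R$ turns these limits into class counts.

**Corollary 1.** *Assume A1 and A2, and fix $k\ge3$ and $0<a<w_k$. Let $R^*$ be the least number of classes for which $2\,\mathrm{Err}/\theta^2\le a^2+\sum_{j>k}w_j^2$. In each regime of the table, with $\log R$ read as $\theta^{2/k}M^{1-1/k}$ and $b$ the listed constant,*
$$\log R^*=\{1+o_P(1)\}\,\tfrac12\{(w_k-a)\theta/b\}^{2/k}M^{1-1/k}.$$

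In the middle regime, constant weights therefore raise the required number of classes to the power $(E_k/F_k)^{2/k}+o_P(1)$. For $k=3$ we have $E_3\approx1.657$ and $F_3=2/3$, and the power is about $1.83$. For $k=4$ it is about $1.66$.

## 5 Discussion

Molstad and Zhang (2022) observe that predictor-dependent weights sometimes add little to their model. In our setting this is correct, to first order, when $p\ll\theta^2$ or $p\gg\log R$, and it fails in between. The two thresholds have different sources. Constant weights can hedge over all $2^p$ predictor values at a cost of $p\log2$ in log-likelihood, which is negligible when $p\ll\theta^2$. Predictor-dependent weights remove that cost but still need $2^p$ times as many classes, which is affordable when $p\ll\log R$.

Our results are restricted to binary responses and weak Gaussian coefficients, and they determine the error only up to $o(\theta^2)$. We have not treated the boundaries $p\asymp\theta^2$ and $p\asymp\log R$. Nor have we treated the window in which two-way interactions are absorbed, where terms that are negligible in our moment calculations become leading terms. We do not claim that the classes of Construction I can be found efficiently.

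## Supplementary Material

### S1 Notation and change of measure

The constants $C,c>0$ may depend on fixed parameters, but not on $M$ or $p$. Put $\varrho=(2\log R/M)^{1/2}$, so that $\varrho^k\sqrt M\sim s\theta$. Any $\rho\asymp\varrho$ satisfies
$$\rho\to0,\qquad M\rho^{2k}\asymp\theta^2,\qquad\theta^2=o(M\rho^5).\tag{S1}$$
The last relation uses $k\ge3$.

We use Gaussian concentration throughout, along with one standard consequence. A tensor of fixed order with independent centered normal entries of variance at most one has injective norm at most $C\sqrt M$, with probability at least $1-e^{-M}$. The injective norm is the maximum of the associated multilinear form over unit vectors.

Let $\mathbb P$ be the joint law of the arrays, $X$, and $Y\sim P(X)$. We suppress $X$ from the notation. Note that $G=(G_{j,X})_j$ is standard normal and independent of $X$. Let $\mathbb P_0$ be the law under which $Y$ is instead uniform and independent of everything else. Put $h(y)=(H_j^+(\hat y))_{j\le d}$, which is $N(0,I_d)$ for fixed $y$, and define
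$$d\mathbb P_1=\exp\{\theta w\cdot h(Y)-\theta^2/2\}\,d\mathbb P_0 .$$
Under $\mathbb P_1$, $Y$ is uniform, and given $Y$ each $G_j$ is shifted by $\theta w_j\hat Y^{\otimes j}$.

**Lemma S1.** *Let $W=P(Y)/U(Y)$.*

*(a) Every event $B$ satisfies $\mathbb P(B)\le e^{4\theta^2}\mathbb P_0(B)^{1/2}$, and $\theta^{-2}(\log W)_+$ is uniformly integrable under $\mathbb P$.*

*(b) If $\mathbb P_1(B)\le e^{-c\theta^2}$, then $\mathbb P(B)\to0$.*

*(c) Under $\mathbb P$, $H_j(\hat Y)=\theta w_j+o_P(\theta)$ and $\log W=\theta^2/2+o_P(\theta^2)$.*

*Proof.* Let $f(y)=\theta\sum_jw_jH_j(\hat y)$. Its variance $v=\theta^2-O(\theta^2/M)$ does not depend on $y$. Jensen's inequality gives $W\le\exp\{f(Y)-\mathrm E_Uf\}$, so $\mathbb EW=\mathbb E_0W^2\le e^{8\theta^2}$. Part (a) follows from the Cauchy–Schwarz and Markov inequalities.

Let $L=\mathrm E_Ue^{f-v/2}$, which has mean one. Since $\mathrm{Cov}\{f(y),f(y')\}\le\theta^2|\hat y\cdot\hat y'|+o(1)$,
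$$\mathrm EL^2\le2\exp\{\theta^4/(2M)+o(1)\}=e^{o(\theta^2)}.$$
The Paley–Zygmund inequality gives $\Pr(L\ge1/2)\ge e^{-o(\theta^2)}$. As $\log L$ is $\theta$-Lipschitz in $G$, concentration then gives $\log L\ge-o_P(\theta^2)$. Markov's inequality gives the reverse bound, so $\log L=o_P(\theta^2)$.

Under $\mathbb P$, the entries with repeated indices are independent of $Y$, and they contribute variance $O(\theta^2/M)$ to $\theta w\cdot h(Y)$. Therefore
$$\log(d\mathbb P/d\mathbb P_1)=-\log L+o_P(1)=o_P(\theta^2),$$
which proves (b). Under $\mathbb P_1$, $H_j(\hat Y)$ is normal with mean $\theta w_j+o(1)$ and variance at most one. Part (c) follows from (b) and the identity $\log W=f(Y)-v/2-\log L$. ∎

### S2 A second moment criterion

Fix $\epsilon\in(0,1)$ and put $\rho=(1-\epsilon)\varrho$. For fixed $y$ and $t\in\mathbb R^d$, write
$$\mathrm E_t[\,\cdot\,]=\mathrm E[\,\cdot\;e^{t\cdot h(y)-|t|^2/2}].$$
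This shifts each $G_j$ by $t_j\hat y^{\otimes j}$. Given $\pi_G$, let $Z(G,y)=\int\ell_\eta(y)\,\pi_G(d\eta)$. For $\kappa\in(0,1)$, let $\pi_G^\kappa$ be the average of $\pi_{\kappa G+\sqrt{1-\kappa^2}G'}$ over an independent copy $G'$ of $G$.

**Proposition S1.** *Suppose that $\bar\pi=\mathrm E\pi_G$ is a probability measure with $\bar\pi\{|\eta|^2>(1+\epsilon/2)M\rho^2\}\le e^{-cM}$. Suppose also that, for some $\lambda=O(\theta)$ and every deterministic sequence $t=O(\theta)$, uniformly in $y$,*
$$\log\mathrm E_tZ\ge\lambda\cdot t-o(\theta^2),\qquad\log\mathrm E_tZ^2\le|\lambda|^2+2\lambda\cdot t+o(\theta^2).\tag{S2}$$
*Fix $\kappa\in(0,1)$. Draw $\eta_1,\dots,\eta_{R-1}$ independently from $\pi_G^\kappa$, normalized to have mass one, and put $Q=U/2+\sum_rQ_{\eta_r}/(2R-2)$. Then*
$$\mathrm E\,\mathrm{KL}(P\|Q)\le\theta^2/2-\kappa\theta\lambda\cdot w+|\lambda|^2/2+o(\theta^2).$$

*Proof.* **Fractional moments.** For $t_0=O(\theta)$, the function
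$$\phi(a)=\log\mathrm E[Z^a\exp\{(t_0-a\lambda)\cdot h\}]$$
is convex. By (S2), it is at least $(|t_0|^2-a|\lambda|^2)/2-o(\theta^2)$ at $a=1$, and at most $(|t_0|^2-a|\lambda|^2)/2+o(\theta^2)$ at $a=2$. Convexity extends the lower bound to each $a\in(0,1)$. Taking $t_0=t+a\lambda$ gives
$$a^{-1}\log\mathrm E_tZ^a\ge\lambda\cdot t-|\lambda|^2/2-o(\theta^2).\tag{S3}$$

**Lower tail.** Let $T_\kappa F(G)=\mathrm E'F(\kappa G+\sqrt{1-\kappa^2}G')$ and $a=(1-\kappa^2)/(1+\kappa^2)$. Borell's (1982) reverse hypercontractive inequality states that, for positive $F$,
$$\{\mathrm E(T_\kappa F)^{-a}\}^{-1/a}\ge(\mathrm EF^a)^{1/a}.$$
Apply it to $Z$ with each $G_j$ shifted by $\kappa\theta w_j\hat y^{\otimes j}$. For $Z^\kappa=T_\kappa Z=\int\ell_\eta\,d\pi^\kappa_G$, we obtain
$$\{\mathrm E_{\theta w}(Z^\kappa)^{-a}\}^{-1/a}\ge(\mathrm E_{\kappa\theta w}Z^a)^{1/a}.$$
Combining this with (S3), Markov's inequality and Lemma S1(b) shows that, under $\mathbb P$,
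$$\log Z^\kappa(G,Y)\ge\kappa\theta\lambda\cdot w-|\lambda|^2/2-o_P(\theta^2).\tag{S4}$$

**Sampling.** Put $K=\exp\{(1+\epsilon)M\rho^2/2\}$, so that $K\le R^{1-\epsilon}$. Write $Z^\kappa=Z_1+Z_2$, where $Z_2$ is the integral over $\{\ell_\eta(Y)>K\}$. Under $Q_\eta$, the variable $\log\ell_\eta$ has mean at most $|\eta|^2/2$ and is sub-Gaussian with variance proxy $|\eta|^2$. Since $\mathrm E\pi_G^\kappa=\bar\pi$,
$$\mathbb E_0Z_2=\int Q_\eta(\ell_\eta>K)\,\bar\pi(d\eta)\le e^{-cM\rho^2}.$$
By Markov's inequality, Lemma S1(a) and (S1), $Z_2\le e^{-cM\rho^2/2}$ with $\mathbb P$-probability tending to one. Hence $Z_1$ also satisfies (S4).

The total mass $N$ of $\pi_G^\kappa$ has mean one, so $N=O_P(1)$. Given $(G,Y)$, the average of the variables $\ell_{\eta_r}(Y)\mathbf 1\{\ell_{\eta_r}(Y)\le K\}$ has mean $Z_1/N$ and variance at most $2R^{-\epsilon}Z_1/N$. As $\theta^2=o(\log R)$, Chebyshev's inequality shows that this average exceeds half its mean with probability tending to one.

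Thus $\log\{Q(Y)/U(Y)\}$ satisfies (S4), and Lemma S1(c) gives the claimed bound for $\log\{P(Y)/Q(Y)\}$ in probability. This variable is at most $\log(2W)$, so Lemma S1(a) allows us to take expectations. ∎

### S3 Moments of the two constructions

**Proposition S2.** *For fixed $b<E_k$, Construction I satisfies the hypotheses of Proposition S1 with $\lambda$ as in (5). For fixed $b\le F_k$, so does Construction II.*

Both proofs express $\mathrm E_tZ^2$ as an integral over two independent unit vectors $\sigma,\sigma'$ with a common law $\Pi_y$. Write
$$r=\sigma\cdot\hat y,\qquad r'=\sigma'\cdot\hat y,\qquad q=\sigma\cdot\sigma'.$$
Differentiating the covariance of $H_j^+$ gives
$$\begin{aligned}C_j:=\mathrm Eg_{j,\sigma}g_{j,\sigma'}^\top&=A_{j,\sigma}\{q^{j-1}I+(j-1)q^{j-2}\sigma'\sigma^\top\}A_{j,\sigma'},\\ \mathrm Eg_{j,\sigma}h_j&=\sqrt j\,r^{j-1}A_{j,\sigma}\hat y.\end{aligned}\tag{S5}$$

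In each case there will be a number $\bar r\asymp\rho$ and a constant $c_0>0$ such that
$$D=|r-\bar r|+|r'-\bar r|+|q-\bar r^2|\quad\text{satisfies}\quad\Pr(D>v)\le Ce^{-c_0Mv^2}\ \text{ for all }v>0.\tag{S6}$$
Call a pair *typical* if $D\le\rho^{5/2}$. For typical pairs, $r,r'\sim\bar r$ and $q\sim\bar r^2$.

By (S1) and (S6), an integrand bounded by $\exp(C\theta^2+c_0MD^2/2)$ contributes at most $e^{-C'\theta^2}$ from atypical pairs, for every fixed $C'$. Such a contribution is negligible in (S2). To verify bounds of this form, put $\chi=\rho+|r|+|r'|+|q|^{1/2}$. Since $\chi^2\le C(\rho^2+D)$ and $k-1\ge2$,
$$M\rho^2\chi^{2k-2}\le C\theta^2+CM\rho^2D^2.\tag{S7}$$

#### Proof for Construction I

The measure $\bar\pi$ has mass one because $\prod_m\cosh\eta_m=\mathrm E_Ue^{\eta\cdot y}$. It is supported on $|\eta|^2=M\rho^2$. Moreover, $Z=\int V_\sigma\,\Pi_y(d\sigma)$ with $\Pi_y(d\sigma)\propto e^{M\rho r}d\sigma$.

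Under $\Pi_y$, the density of $r$ is proportional to $e^{M\rho r}(1-r^2)^{(M-3)/2}$. It is $(M-3)$-strongly log-concave, with mode $\bar r\sim\rho$. Also
$$q=rr'+\{(1-r^2)(1-r'^2)\}^{1/2}q_\perp,$$
where $q_\perp$ is the inner product of two independent uniform unit vectors in $\mathbb R^{M-1}$. This proves (S6).

**First moment.** Weighting by the first factor of $V_\sigma$ amounts to conditioning on
$$\sqrt\nu\,g_{k,\sigma}+\sqrt{1-\nu}\,\xi=b_1\sqrt M\sigma,$$
where $\xi$ is independent standard normal noise. By (S5), $h_k$ then has mean $b\sqrt Mr^k$ and variance at least $1-kr^{2k-2}$. Therefore
$$\log\mathrm E_tV_\sigma\ge\sum_{j\le k}t_j\lambda_j(r/\rho)^j-kt_k^2r^{2k-2}/2.$$
Restricting to $|r-\bar r|\le\rho^{5/2}$ gives the first half of (S2).

**Second moment.** Condition on the two such events for $\sigma$ and $\sigma'$, with independent noises. The two conditioning vectors are standard normal with cross-covariance $\nu C_k$.

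Let $e$ be the unit tangent at $\sigma$ pointing toward $\sigma'$, and define $e'$ symmetrically. Extend $(\sigma,e)$ and $(\sigma',e')$ to orthonormal bases using the same $M-2$ vectors. In these bases, (S5) reads
$$\nu C_k=\tau J\oplus\tau qI_{M-2},\qquad\tau=\nu q^{k-2},\qquad J=\begin{pmatrix}q^2&q\sqrt{k(1-q^2)}\\q\sqrt{k(1-q^2)}&k(1-q^2)-1\end{pmatrix}.$$
Put $N_1=1-\tau^2q^2$ and $N_2=(k-1)(1-q^2)$. Then $\det(I\pm\tau J)=N_1\pm\tau N_2$. Both determinants are at least $(1-\nu)^2$, because $\|C_k\|\le1$.

The expected product of the first factors of $V_\sigma$ and $V_{\sigma'}$ is the joint density of the conditioning vectors divided by the product of their marginal densities. It equals
$$\begin{aligned}\Lambda(q)&=\det(I-\tau^2J^2)^{-1/2}N_1^{-(M-2)/2}\exp\big[Mb_1^2\{1-(I+\tau J)^{-1}_{11}\}\big]\\&=(N_1^2-\tau^2N_2^2)^{-1/2}N_1^{-(M-2)/2}\exp\Big\{Mb_1^2\frac{\tau(1-\tau)q^2}{N_1+\tau N_2}\Big\}.\end{aligned}$$
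Given both events, $h_k$ has variance at most one and mean
$$\bar h=b\sqrt M\,\big(r^k+r'^k,\ \sqrt k\,(r^{k-1}e\cdot\hat y+r'^{k-1}e'\cdot\hat y)\big)\,(I+\tau J)^{-1}(1,0)^\top.$$
Including the independent factors of lower order, we get
$$\log\mathrm E_tV_\sigma V_{\sigma'}\le\log\Lambda(q)+t_k\bar h+\sum_{j<k}\Big\{\frac{\lambda_j^2q^j}{\rho^{2j}}+\frac{t_j\lambda_j(r^j+r'^j)}{\rho^j}\Big\}.\tag{S8}$$

**Large overlaps.** Fix $q_0\in(0,1/2)$ and consider $|q|>q_0$. Define $z$ by $1+z=N_1/(1-q^2)$. Then
$$z\ge(1-\nu^2)q_0^2,\qquad\frac z{z+k}=\frac{q^2(1-\tau^2)}{N_1+N_2}.$$
The identity
$$(1+\tau)(N_1+\tau N_2)-2\tau(N_1+N_2)=(1-\tau)(N_1-\tau N_2)\ge0$$
and definition (3) now give
$$\frac{\tau(1-\tau)q^2}{N_1+\tau N_2}\le\frac z{2(z+k)}\le\frac{\log(1+z)}{2E_k^2}.$$
Consequently,
$$(1-q^2)^{(M-3)/2}\Lambda(q)\le C(1+z)^{3/2-M(1-b_1^2/E_k^2)/2}\le e^{-cM}.$$
Up to a factor $O(\sqrt M)$, the first factor on the left is the density of $q$ for uniform $\sigma,\sigma'$. The remaining terms of (S8) are $o(M)$, and $d\Pi_y/d\sigma\le e^{M\rho}=e^{o(M)}$. Large overlaps therefore contribute at most $e^{-cM/2}$.

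**Small overlaps.** For $|q|\le1/2$, we have $|e\cdot\hat y|,|e'\cdot\hat y|\le2(|r|+|r'|)$. Since $k\ge3$,
$$\begin{aligned}\log\Lambda(q)&=Mb^2q^k+O(M|q|^{k+1})+O(1),\\ \bar h&=b\sqrt M\{r^k+r'^k+O(|q|(|r|+|r'|)^k)\}.\end{aligned}$$
For typical pairs, the right side of (S8) is thus $|\lambda|^2+2\lambda\cdot t+o(\theta^2)$. For all pairs with $|q|\le q_0$, it is at most $C(1+M|q|^k+M\rho^2\chi^{2k-2})$, with $C$ independent of $q_0$.

Separating the cases $|q|\le2\bar r^2$ and $|q|>2\bar r^2$ gives $M|q|^k\le C\theta^2+4q_0MD^2$. If $q_0$ is small enough, (S7) makes the atypical pairs negligible. This proves (S2). ∎

#### Proof for Construction II

Write $\eta=\alpha\sqrt M\sigma+\xi$. Given $\sigma$, we have $\xi\sim N(0,\beta^2I)$ with $\beta^2=\sum_j\beta_j^2$. Here $\beta_j=O(\rho^{k-j+1})$, so $\alpha^2+\beta^2\le\{1+o(1)\}\rho^2$. The condition on $\bar\pi$ follows from Bernstein's inequality.

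Let $\bar r=\mathrm E\tanh(\alpha+\xi_1)$, so that $\bar r\sim\alpha$. Then
$$\mathrm E\{\ell_\eta(y)\mid\sigma\}=\prod_m(1+\bar r\,y_m\sqrt M\sigma_m).$$
Let $\Pi_y$ be the uniform law of $\sigma$ reweighted by this product. Under $\Pi_y$, the signs $\sqrt M\sigma_m$ are independent with means $\bar ry_m$, and Hoeffding's inequality gives (S6).

Fix $\sigma,\sigma'$. Under $\mathrm E_t$, the corresponding vectors $\xi,\xi'$ have cross-covariance $\Gamma=\sum_j\beta_j^2C_j$. The mean of $\xi$ is
$$\mu=\sum_{j\le k}t_j\beta_j\sqrt j\,r^{j-1}A_{j,\sigma}\hat y,$$
and $\xi'$ has the analogous mean $\mu'$.

For $v\in[0,1]$, replace $(\Gamma,\mu,\mu')$ by $(v\Gamma,v\mu,v\mu')$. Let $\langle\cdot\rangle_v$ denote expectation under the resulting Gaussian law, reweighted by $\ell_\eta(y)\ell_{\eta'}(y)$. Put
$$\zeta=M^{-1/2}\nabla_\eta\log\ell_\eta(y)=(y-\tanh\eta)/\sqrt M,$$
and define $\zeta'$ likewise. Gaussian integration by parts gives
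$$\mathrm E_tZ^2=\iint\exp\Big\{\int_0^1\big\langle M\zeta^\top\Gamma\zeta'+\sqrt M(\mu\cdot\zeta+\mu'\cdot\zeta')\big\rangle_v\,dv\Big\}\,d\Pi_y\,d\Pi_y.\tag{S9}$$

We next control $\zeta$ under $\langle\cdot\rangle_v$. Suppose a law has density proportional to $e^F$ relative to the standard Gaussian law, with $F$ being $K$-Lipschitz. The inequalities of Gross (1975) and Talagrand (1996) place it within quadratic Wasserstein distance $K$ of the Gaussian law.

In our case, $(\xi,\xi')$ is an $O(\rho)$-Lipschitz affine image of a standard normal vector. In those coordinates, $\log(\ell_\eta\ell_{\eta'})$ is $O(\rho\sqrt M)$-Lipschitz. Also $|\mu|=O(\theta\rho)=o(\rho\sqrt M)$. We can therefore couple $\xi$ with $\xi^0\sim N(0,\beta^2I)$ so that $\mathrm E|\xi-\xi^0|^2=o(M\rho^2)$.

Using $|\tanh u-u|\le|u|^3$, we obtain the following estimates in $L^2$, uniformly in $\sigma,\sigma'$ and $v$:
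$$\zeta=\hat y-\alpha\sigma-\xi^0/\sqrt M+o(\rho),\qquad\sigma'\cdot A_{j,\sigma}\zeta=r'+O(|q|)+o(\rho).$$
The symmetric statements hold for $\zeta'$. By (S5),
$$\zeta^\top C_j\zeta'=q^{j-1}(A_{j,\sigma}\zeta)\cdot(A_{j,\sigma'}\zeta')+(j-1)q^{j-2}(\sigma'\cdot A_{j,\sigma}\zeta)(\sigma\cdot A_{j,\sigma'}\zeta').$$
The expectation of this quantity is always $O(\chi^{2j-2})$, and it is $\{1+o(1)\}j\alpha^{2j-2}$ for typical pairs.

The exponent in (S9) is therefore always $O(M\rho^2\chi^{2k-2})$, so atypical pairs are negligible by (S7). For typical pairs, it equals
$$\sum_jjM\beta_j^2\alpha^{2j-2}+2\sum_jt_j\beta_j\sqrt{jM}\,\alpha^{j-1}+o(\theta^2)=|\lambda|^2+2\lambda\cdot t+o(\theta^2).$$
This proves the second half of (S2). With one copy of $\sigma$, the same formula has exponent $\int_0^1\sqrt M\langle\mu\cdot\zeta\rangle_v\,dv$. This equals $\lambda\cdot t+o(\theta^2)$ when $|r-\bar r|\le\rho^{5/2}$, which proves the first half. ∎

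### S4 A general lower bound

Fix $\epsilon,b>0$, and now put $\rho=(1+\epsilon)\varrho$. Let $Q\in\mathcal A_R$ depend measurably on the true coefficients, and let $a_r(x)=\tanh\eta_r(x)$ be the mean of class $r$. Call the class *exceptional at $x$* if
$$|\hat a_r(x)|\le\rho\qquad\text{and}\qquad H_{k,x}\{\hat a_r(x)\}>b\rho^k\sqrt M.\tag{S10}$$

**Proposition S3.** *Suppose that, with probability tending to one, the classes exceptional at $X$ have total weight at most $e^{-\theta^2}$. Then, under $\mathbb P$,*
$$\log\{P(Y)/Q(Y)\}\ge\tfrac12\theta^2\Delta\{(1+\epsilon)^kb\}-o_P(\theta^2).$$

*Proof.* Let $F$ be a nonnegative function on the cube, possibly depending on the coefficients and on $X$. By Markov's inequality,
$$F(Y)/P(Y)\le\theta\sum_yF(y)\quad\text{with probability at least }1-1/\theta.\tag{S11}$$
We split $Q$ into three parts.

**Exceptional classes.** By (S11), these contribute at most $\theta e^{-\theta^2}$ to $Q(Y)/P(Y)$, with probability tending to one. This is small enough because $\Delta\le1$.

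**Classes with $|\hat a_r|>\rho$.** For each such class, let
$$B_r=\{y:\ a_r\cdot y/|a_r|>(1+\epsilon/2)\varrho\sqrt M\}.$$
Hoeffding's inequality gives
$$U\Big(\bigcup_rB_r\Big)\le R^{-\epsilon},\qquad Q_{\eta_r}(B_r^c)\le R^{-\epsilon^2/4}.$$
By Lemma S1(a), $Y$ avoids $\bigcup_rB_r$ with probability tending to one. Apply (S11) to this part of $Q$, restricted to the complement of the union. Its contribution is at most $\theta R^{-\epsilon^2/4}\le e^{-\theta^2}$.

**Remaining classes.** Put $b'=(1+\epsilon)^kb$ and
$$t_k=\theta(w_k-sb')_+,\qquad t_j=\theta w_j\ \ (j>k),\qquad T(y)=\sum_{j\ge k}t_jH_j(\hat y).$$
Then $|t|^2=\theta^2\Delta(b')$. With probability tending to one, the injective norm bound gives $H_j(\hat a_r)=O(\rho^j\sqrt M)=o(\theta)$ for all $j>k$ and all remaining classes. Hence
$$T(a_r)\le t_ksb'\theta+o(\theta^2).$$

The polynomial $T$ is multilinear. Under the product law with mean $a$, its Doob martingale has increments $(Y_m-a_m)S_m(Y,a)$, where $S_m(y,a)=\partial_mT(y_{<m},a_{>m})$. Applying Hoeffding's lemma one coordinate at a time gives
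$$\sum_yQ_{\eta_r}(y)\exp\{T(y)-T(a_r)-|S(y,a_r)|^2/2\}\le1.\tag{S12}$$

We bound $|S(y,a)|$ uniformly in $a$. For a unit vector $v$, the quantity $v\cdot\{S(y,a)-S(y,0)\}$ is a sum of a bounded number of terms. Each is $O(\theta/\sqrt M)$ times a multilinear form in $v$, copies of $\hat y$, and at least one copy of $\hat a$. The coefficients of the form are the $\gamma_A^\top X$, placed on increasing index tuples. The injective norm bound therefore gives
$$|S(y,a)-S(y,0)|\le C\theta\rho$$
simultaneously for all $y$ and all $|\hat a|\le\rho$, with probability tending to one.

For fixed $y$, the coordinates $S_m(y,0)$ involve disjoint sets of coefficients. They are independent centered normal variables, with variances at most $d|t|^2/M$ and total variance at most $|t|^2$. Thus
$$\mathbb P_0\{|S(Y,0)|>|t|+\theta\rho\}\le e^{-cM\rho^2}.$$
By Lemma S1(a), $|S(Y,a_r)|^2\le|t|^2+o(\theta^2)$ for all remaining classes, with $\mathbb P$-probability tending to one.

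Multiply the summands in (S12) by $\delta_r$, sum over the remaining classes, and apply (S11). By Lemma S1(c), $T(Y)=\theta\sum_{j\ge k}t_jw_j+o_P(\theta^2)$. These classes therefore contribute at most
$$\exp\Big\{-\theta\sum_{j\ge k}t_jw_j+t_ksb'\theta+|t|^2/2+o_P(\theta^2)\Big\}=\exp\{-|t|^2/2+o_P(\theta^2)\}$$
to $Q(Y)/P(Y)$. ∎

### S5 Affine logits are rarely exceptional

**Proposition S4.** *Suppose $p\to\infty$ and $\rho\to0$, and fix $b>F_k$. There is $c>0$ such that the following holds with probability tending to one. For every affine map $\eta:\mathbb R^p\to\mathbb R^M$, the vector $a(x)=\tanh\eta(x)$ satisfies (S10) on a fraction at most $e^{-c\min(p,M)}$ of the design points.*

*Proof.* Write $H_x=H_{k,x}$, which is linear in $x$. Let $n$ be a large fixed integer, chosen at the end. In this proof, $C$ depends only on $k$, while $c$ and the $o(\cdot)$ terms may depend on $n$.

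**Step 1: Reduction to a finite box.** Split $[p]$ into $n$ blocks of nearly equal size, and draw $n$ independent copies of each block of $X$. For $\omega\in[n]^n$, let $x_\omega$ be the design point that uses copy $\omega_l$ of block $l$. Applying Jensen's inequality once to each block gives the box inequality (cf. Erdős, 1964): for every set $B$,
$$\Pr(x_\omega\in B\text{ for all }\omega)\ge\Pr(X\in B)^{n^n}.\tag{S13}$$

Call the box *bad* if some affine map satisfies (S10) at every $x_\omega$. We will show that the box is bad with probability at most $e^{-c\min(p,M)}$, jointly over the box and the coefficients. By Markov's inequality, the conditional probability given the coefficients is then at most $e^{-c\min(p,M)/2}$, with probability tending to one. Inequality (S13) then proves the proposition for all affine maps at once.

By Hoeffding's inequality, with probability at least $1-e^{-cp}$,
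$$\Big|x_\omega\cdot x_{\omega'}-\frac1n\sum_{l=1}^n\mathbf 1(\omega_l=\omega_l')\Big|\le n^{-3}\quad\text{for all }\omega,\omega'.\tag{S14}$$
Fix such a box. Write $\mathrm{av}$ for averaging over independent uniform $\omega,\omega'$, and put $\bar x=\mathrm{av}\,x_\omega$.

The kernel $n^{-1}\sum_l\mathbf 1(\omega_l=\omega_l')$ has eigenvalue $1/n$ on constants. On centered functions it equals $n^{-2}$ times an orthogonal projection. Hence
$$|\bar x|^2\le2/n,\qquad|x_\omega-\bar x|\le1,\qquad\|\mathrm{av}\,(x_\omega-\bar x)(x_\omega-\bar x)^\top\|\le2/n^2.\tag{S15}$$
With probability at least $1-e^{-cM}$, the coefficient tensors of all $H_{x_\omega}$ have injective norm at most $C\sqrt M$, and that of $H_{\bar x}$ has injective norm at most $C\sqrt{M/n}$. We intersect with this event below.

**Step 2: Removing the link function.** Suppose the box is bad, with means $a_\omega$ and logits $\eta_\omega$. Let $S$ be the set of coordinates at which some $a_\omega$ exceeds $\sqrt\rho$ in absolute value. Then $|S|\le n^n\rho M=o(M)$, so there are $e^{o(M)}$ possible sets $S$.

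Let $\mu_\omega$ be the vector that equals $a_\omega$ on $S$ and $\eta_\omega$ off $S$, divided by $(1+\rho)\rho\sqrt M$. Then $|\mu_\omega|\le1$ and $|\mu_\omega-\hat a_\omega/\rho|=O(\rho)$. Therefore
$$\mathrm{av}\,H_{x_\omega}(\mu_\omega)\ge\{b-o(1)\}\sqrt M.\tag{S16}$$
Off $S$, the map $\omega\mapsto\mu_\omega$ is *additive*, meaning that it is a sum of functions of the individual $\omega_l$. We bound the left side of (S16) uniformly over all families with these properties.

**Step 3: Decomposition.** Let $W_0\subset\mathbb R^{S^c}$ be spanned by the mean of $\mu_\omega|_{S^c}$ and by the eigenvectors of its covariance matrix with eigenvalue above $n^{-3/2}$. Then $\dim W_0\le n^{3/2}+1$.

Let $u_\omega$ be the projection of $\mu_\omega$ onto $\mathbb R^S\oplus W_0$, and put $v_\omega=\mu_\omega-u_\omega$. Then $|u_\omega|^2+|v_\omega|^2\le1$, and every $u_\omega$ is orthogonal to every $v_{\omega'}$. Moreover, $v_\omega=\sum_lv_l(\omega_l)$ with centered summands, and its covariance matrix $\Sigma$ satisfies
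$$\operatorname{tr}\Sigma\le1,\qquad\|\Sigma\|\le n^{-3/2}.$$
Expand
$$H_{x_\omega}(\mu_\omega)=H_{x_\omega}(u_\omega)+\nabla H_{x_\omega}(u_\omega)\cdot v_\omega+\mathcal R_\omega,\tag{S17}$$
where $\mathcal R_\omega$ collects the terms of degree at least two in $v_\omega$.

**Step 4: The first two terms.** Replacing $H_{x_\omega}$ by $\tilde H_\omega=H_{x_\omega-\bar x}$ in these terms costs at most $C\sqrt{M/n}$. The maximum of $\sqrt k\,|u|^{k-1}|v|$ subject to $|u|^2+|v|^2\le1$ is $F_k$. After the replacement, the average of the two terms is therefore at most $F_k\sqrt M+\Phi(u)$, where
$$\Phi(u)=\mathrm{av}\Big\{|\tilde H_\omega(u_\omega)|+\big(|\nabla\tilde H_\omega(u_\omega)|-\sqrt{kM}\,|u_\omega|^{k-1}\big)_+\Big\}.$$

Fix the family $(u_\omega)$. Each partial derivative of $\tilde H_\omega$ at $u_\omega$ has variance at most $k|u_\omega|^{2k-2}$, and the gradient norm is $k$-Lipschitz in the tensor. Hence $\mathrm E\Phi(u)\le C$. By (S15), $\Phi(u)$ is $(C/n)$-Lipschitz in the array $\mathbf G_k$.

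The possible families $(u_\omega)$ have a $1/n$-net, in the norm $\max_\omega|\cdot|$, whose cardinality has logarithm at most $Cn^{3/2}M\log n+o(M)$. The first term pays for an orthonormal basis of $W_0$. The second pays for $S$ and for the $o(M)$ remaining coordinates.

Passing to the net costs $C\sqrt M/n$. Concentration and a union bound now give
$$\sup_u\Phi(u)\le Cn^{-1/4}\sqrt{M\log n}$$
with probability at least $1-e^{-cM}$.

**Step 5: The remainder.** For a fixed family $(u_\omega,v_\omega)$, the variable $\mathrm{av}\,\mathcal R_\omega$ is centered normal. Restoring the entries with repeated indices can only increase its variance. By orthogonality, the variance is therefore at most
$$\mathrm{av}\Big\{(x_\omega\cdot x_{\omega'})\sum_{j\ge2}\binom kj(u_\omega\cdot u_{\omega'})^{k-j}(v_\omega\cdot v_{\omega'})^j\Big\}\le2^k\,\mathrm{av}\{|x_\omega\cdot x_{\omega'}|\,(v_\omega\cdot v_{\omega'})^2\}.$$

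Expanding the square and using independence of the blocks gives
$$\mathrm{av}\{(v_\omega\cdot v_{\omega'})^2\mid\omega_l=\omega_l'\}\le\operatorname{tr}\Sigma^2+\mathrm{av}\,|v_l(\omega_l)|^4.$$
Each value of $v_l$ has probability at least $1/n$, so $|v_l|^2\le n\|\Sigma\|$. It follows that $\sum_l\mathrm{av}|v_l|^4\le n^{-1/2}$. Also $\operatorname{tr}\Sigma^2\le n^{-3/2}$. By (S14), the variance is at most
$$2^k\{n^{-3}+n^{-2}(n^{-1/2}+n^{-1/2})\}\le Cn^{-5/2}.$$

For each $S$, both $u_\omega$ and $v_\omega$ are additive off $S$. The possible families thus lie in the unit ball of a normed space of dimension at most $2n^2M+o(M)$. They have a $1/n$-net, consisting of such families, whose cardinality has logarithm at most $Cn^2M\log n$. A union bound gives
$$\sup\,\mathrm{av}\,\mathcal R_\omega\le Cn^{-1/4}\sqrt{M\log n}$$
with probability at least $1-e^{-cM}$.

Combining Steps 4 and 5, the average of (S17) is at most
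$$\big(F_k+Cn^{-1/4}\sqrt{\log n}\big)\sqrt M .$$
For $n$ large enough, this contradicts (S16). The box is therefore bad with probability at most $e^{-c\min(p,M)}$, as required. ∎

### S6 Proofs of Theorems 1 and 2

**Upper bounds.** Let $b_*$ be $E_k$ for Construction I and $F_k$ for Construction II. Apply Propositions S1 and S2 at each design point, with
$$b=\min\{(1-\epsilon)b_*,\,w_k/s\}.$$
The resulting mixture has the same weights at every $x$, so it belongs to $\mathcal F_R$.

For Construction II, use the same auxiliary draws $(\sigma_r,G_r')$ at every $x$. Then $\eta_r(x)$ is (6) evaluated at $\kappa G_x+\sqrt{1-\kappa^2}G_r'$. This is affine in $x$, so the mixture belongs to $\mathcal L_R\subset\mathcal G_R$.

Letting $\epsilon\to0$ and $\kappa\to1$ gives
$$\limsup\frac{2\,\mathrm E\,\mathrm{Err}(\mathcal F_R)}{\theta^2}\le\Delta(E_k),\qquad\limsup\frac{2\,\mathrm E\,\mathrm{Err}(\mathcal L_R)}{\theta^2}\le\Delta(F_k).$$

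Now suppose $p=o(\log R)$. Then $R'=\lfloor2^{-p}R\rfloor$ also satisfies A3. Take the mixture in $\mathcal F_{R'}$ from Construction I. For each design point $x'$ and each $r\le R'$, create a class with the constant logit vector $\eta_r(x')$. There are two ways to weight these classes.

- Weights proportional to $\delta_r\exp(Kx'^\top x)$ define an element of $\mathcal G_R$ that converges to the original mixture as $K\to\infty$.
- Weights $2^{-p}\delta_r$ define an element of $\mathcal L_R$ whose error exceeds the original error by at most $p\log2$. This is negligible when $p=o(\theta^2)$.

This proves all the upper bounds.

**Lower bounds.** In the family under consideration, choose $Q$ with error within one of the infimum. The choice can be made measurably from a countable dense set. We verify the hypothesis of Proposition S3 in each case.

- Let $b>E_k$ and $Q\in\mathcal A_R$. Jensen's inequality gives $\mathrm E\max_{|\sigma|=1}H_k(\sigma)\le\mathrm E\max_{|\sigma|=1}H_k^+(\sigma)$. By (4) and concentration, no class is exceptional at $X$, with probability tending to one. This case applies to all the families.
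- Let $b>F_k$, $Q\in\mathcal L_R$ and $\theta^2=o(p)$. On the event of Proposition S4, the exceptional weight has mean at most $e^{-c\min(p,M)}$ over $X$, because the weights are constant. Markov's inequality shows that it is at most $e^{-\theta^2}$ with probability tending to one.
- Let $b>F_k$ and $\log R=o(p)$, and let $Q$ have affine logits and arbitrary weights. On the same event, some class is exceptional on a fraction at most $Re^{-c\min(p,M)}\to0$ of the design points.

Let $\epsilon\to0$, and let $b$ decrease to the relevant constant $b_*$. Proposition S3 shows that
$$\Xi=2\theta^{-2}\log\{P(Y)/Q(Y)\}\ge\Delta(b_*)-o_P(1).$$
Since $\mathbb E\{Q(Y)/P(Y)\}\le1$, we also have $\mathbb E\,\Xi_-\le2\theta^{-2}$. Hence $\mathbb E\{\Delta(b_*)-\Xi\}_+\to0$. Conditioning on the coefficients and applying Jensen's inequality gives
$$\mathrm E\{\Delta(b_*)-2\,\mathrm{Err}/\theta^2\}_+\to0.$$
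Together with the upper bounds on the expected error, this proves convergence in $L^1$. ∎
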